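# Lower bounds for relaxation modulus-based matrix splitting iteration methods with arbitrary prescribed parameter matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound what the parameter matrix of the relaxation modulus-based matrix splitting iteration method can achieve for a given linear complementarity problem matrix, in the worst case over the right-hand side and the initial vector. The parameter matrices may be dense and may change at every step, but must not depend on the right-hand side or the iterates. For the finite difference obstacle problem with mesh size $h$, no such choice is mesh independent. In two dimensions, at least a constant times $h^{-1}/\sqrt{\log(1/h)}$ steps are needed. In three dimensions, as $h\to0$ and then the tolerance tends to zero, no choice improves on the step bound of the classical modulus algorithm by a factor greater than $1.75$. If the matrices are constant and bounded scalar relaxation parameters are chosen with knowledge of the exact solution, $h^{-1/3}$ steps, up to logarithmic factors, are still needed in two dimensions.

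## 1 Introduction

Given $A\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbf R^n$ with

$$z\ge0,\qquad r=Az+q\ge0,\qquad z^Tr=0 .$$

Obstacle, contact and optimal stopping problems all lead to it; see [8].

The modulus algorithm of van Bokhoven [23] rewrites the problem as a fixed-point equation. For a symmetric positive definite matrix with condition number $\kappa$, its best scalar parameter gives the convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [2, 11, 14]. Bai [2] combined it with matrix splittings, and two-step [26], multisplitting [3], general [16] and accelerated [28] versions followed. An attraction of this approach is that its linear systems do not depend on the active set, so they can be factorized or preconditioned once.

Zheng, Li and Vong [27] added a parameter matrix $P$, which may change at each step, and left open how to choose it optimally [27, Remark 2.3]. For $P=\theta I$ they found the $\theta$ that minimizes the next error [27, Theorem 4.17], but their formula involves the solution. Parameter selection is still listed as a challenge in the recent review [15].

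For a linear system, a suitable $P$ gives the solution in one step. For the LCP, one might at least hope for a number of steps that stays bounded under mesh refinement. The known optimality results do not decide this. They optimize within a small family of methods [9, 14], or show that the bound for one algorithm is sharp over a class of operators [13]. The classical oracle lower bounds [18] treat the matrix as unknown and do not apply once $A^{-1}$ is available. We know of no earlier lower bound for the obstacle problem that allows an arbitrary $P$.

In this paper we prove such bounds, in the worst case over $q$ and the initial vector. We call the matrices of a method *prescribed* if they depend only on $A$ and the step number. The results are as follows.

- With prescribed matrices, every symmetric positive definite $A$ requires at least $(24\lambda_{\min}(A)\max_i(A^{-1})_{ii})^{-1/2}$ steps to reduce the error measure (4) below $1/4$. Every irreducible nonsingular $M$-matrix, after a diagonal scaling, satisfies a lower bound at all accuracies (Theorems 3.11 and 3.12).
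- With prescribed matrices, the two-dimensional obstacle problem requires at least a constant times $h^{-1}/\sqrt{\log(1/h)}$ steps. In three dimensions the optimal number of steps is of exact order $h^{-1}\log(1/\varepsilon)$ for small tolerances $\varepsilon\ge e^{-1/h}$, and the classical algorithm is asymptotically optimal within the factor $1.75$ (Theorem 5.20).
- With constant matrices, the number of steps grows as a power of $1/h$ even if bounded relaxation parameters are chosen with knowledge of the solution. This also holds for the optimal $\theta$ of [27] (Theorem 5.21 and Remark 4.17).

The proofs rest on one observation. Near a nondegenerate solution, the correction made in $k$ steps is a polynomial of degree at most $k$ in the indicator vector of the active set. This lets us use the polynomial method of Boolean and quantum complexity [5, 17, 20]. Polynomial approximation in a scalar parameter was used for lower bounds on oblivious optimization methods in [1]. Binomial tails govern the approximation of monomials in [19] and of the AND function in [7].

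We write $e=(1,\dots,1)^T$, $\|\cdot\|$ for the Euclidean norm, and $A_{SS}$ for the principal submatrix on an index set $S$. A *complementary pair* $(z,r)$ satisfies $z,r\ge0$ and $z^Tr=0$. A function on $\{0,1\}^n$ has *degree at most $k$* if its components are polynomials of total degree at most $k$, which we take to be multilinear. Throughout, the smallest eigenvalue $\lambda$ of $(A+A^T)/2$ is positive. Hence LCP$(q,A)$ has a unique solution $(z^*,r^*)$ [8]. For symmetric $A$ we put

$$\gamma(A)=\lambda\max_i\,(A^{-1})_{ii}.$$

Section 2 describes the methods. Section 3 proves the bounds for prescribed matrices, and Section 4 treats solution-dependent parameters. Section 5 applies both to the obstacle problem, and Section 6 concludes.

## 2 The relaxation modulus-based iteration methods

**Method 2.1** [27] *Let $\Omega_1,\Omega_2$ be positive diagonal matrices, let $A\Omega_1=M-N$ with $\Omega_2+M$ nonsingular, and let $P_1,P_2,\dots$ be parameter matrices. Starting from $x^{(0)}$, compute*

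$$x^{(k)}=(I-P_k)x^{(k-1)}+P_k(\Omega_2+M)^{-1}\big[Nx^{(k-1)}+(\Omega_2-A\Omega_1)|x^{(k-1)}|-q\big].$$

Each iterate defines a complementary pair and a residual:

$$z^{(k)}=\Omega_1(|x^{(k)}|+x^{(k)}),\qquad r^{(k)}=\Omega_2(|x^{(k)}|-x^{(k)}),\qquad F^{(k)}=Az^{(k)}+q-r^{(k)}.\tag{1}$$

In these terms the step is

$$x^{(k)}=x^{(k-1)}-P_k(\Omega_2+M)^{-1}F^{(k-1)}.\tag{2}$$

We study two extensions of (2). The first allows every matrix to vary and keeps all earlier residuals.

**Method 2.2 (prescribed matrices)** *Let positive diagonal matrices $\Omega_1^{(k)},\Omega_2^{(k)}$ and matrices $Q_{kj}\in\mathbf R^{n\times n}$, $0\le j<k$, be given independently of $q$ and of the initial complementary pair $(z^{(0)},r^{(0)})$. Compute*

$$x^{(k)}=\tfrac12\Big[(\Omega_1^{(k)})^{-1}z^{(k-1)}-(\Omega_2^{(k)})^{-1}r^{(k-1)}\Big]-\sum_{j<k}Q_{kj}F^{(j)},\tag{3}$$

*and define $z^{(k)},r^{(k)},F^{(k)}$ by (1) with $\Omega_1^{(k)},\Omega_2^{(k)}$.*

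When the diagonal matrices are constant, the first term in (3) equals $x^{(k-1)}$. The second extension fixes the matrices and frees the scalars.

**Method 2.3 (free coefficients)** *Let $\Omega_1,\Omega_2$ and $Q\in\mathbf R^{n\times n}$ be given independently of $q$ and $x^{(0)}$. Compute*

$$x^{(k)}=x^{(0)}-\sum_{j<k}c_{kj}\,QF^{(j)}$$

*and use (1). The real numbers $c_{kj}$ may depend on anything, including the solution.*

**Remark 2.4** Method 2.2 contains Method 2.1 with any prescribed $P_k$ and any splitting. It also contains the methods of [2, 3, 16], that of [26] with each half-step counted as a step, and their versions with momentum. A matrix $Q_{kj}$ may be a multigrid cycle or an exact inverse, and we charge nothing for computing or applying it.

Method 2.3 contains Method 2.1 with $P_k=\theta_kP$, as well as its acceleration by Anderson mixing or by vector extrapolation as in [12].

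Neither method covers matrices built from $q$ or from the current active set. Nor do they cover moduli taken one component after another within a sweep [28], or moduli taken on coarse grids [4].

The best worst-case error after $k$ steps of Method 2.2 is

$$E_k(A)=\inf_{\Omega_1^{(\cdot)},\,\Omega_2^{(\cdot)},\,Q_{\cdot\cdot}}\ \ \sup_{q,\ (z^{(0)},r^{(0)}):\ F^{(0)}\neq0}\ \frac{\lambda\|z^{(k)}-z^*\|}{\|F^{(0)}\|}.\tag{4}$$

It is nonincreasing in $k$, because a step with all $Q_{kj}=0$ leaves the pair unchanged.

## 3 Convergence analysis

We first collect four elementary facts.

**Lemma 3.5** (Markov's inequality [10]) *A real polynomial $p$ of degree at most $k$ satisfies $\max_{[0,1]}|p'|\le2k^2\max_{[0,1]}|p|$.*

**Lemma 3.6** *Let $Z$ be an integer-valued random variable, and let $1\le k<k'$ be integers. If a trigonometric polynomial of degree at most $k$ approximates $H(\psi)=\mathbb E\,e^{\mathrm i\psi Z}$ uniformly within $\varepsilon$, then*

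$$\Pr(|Z|\ge k')\le\frac{2k'}{k'-k}\,\varepsilon .$$

*Proof* The Fejér operator $\mathcal F_m$ multiplies the $l$th Fourier coefficient by $\max(0,1-|l|/m)$ and has norm one in the uniform norm [10]. Put $\mathcal V=(k'\mathcal F_{k'}-k\mathcal F_k)/(k'-k)$. Its multipliers lie in $[0,1]$, equal $1$ for $|l|\le k$, and vanish for $|l|\ge k'$.

Thus $I-\mathcal V$ annihilates the approximating polynomial and has norm at most $2k'/(k'-k)$. The Fourier coefficients of $H$ are the nonnegative numbers $\Pr(Z=l)$, so $((I-\mathcal V)H)(0)\ge\Pr(|Z|\ge k')$. □

From now on, $Z_m+m$ denotes a binomial variable with $2m$ trials and success probability $1/2$.

**Lemma 3.7** *If $k\ge1$ and $m\ge8k$, then $\Pr(|Z_m|\ge2k)\ge\frac16e^{-16k^2/m}$.*

*Proof* We have $\Pr(Z_m=0)\ge1/(2\sqrt m)$. For $0\le l\le m/2$,

$$\frac{\Pr(Z_m=0)}{\Pr(Z_m=l)}=\prod_{j=1}^l\Big(1+\frac{2j-1}{m-j+1}\Big)\le e^{2l^2/m}.$$

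There are at least $\sqrt m/4$ integers $l$ in $[2k,2k+\sqrt m/4]$. Each satisfies $l\le m/2$ and $2l^2/m\le16k^2/m+1/4$. Sum over these $l$ and their negatives, and use $e^{-1/4}/4>1/6$. □

**Lemma 3.8** *(i) Every complementary pair satisfies $\lambda\|z-z^*\|\le\|Az+q-r\|$.*

*(ii) If $A$ is symmetric with condition number $\kappa$, then $E_k(A)\le\sigma^k$, where $\sigma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

*Proof* (i) Put $F=Az+q-r$. Then $A(z-z^*)=F+r-r^*$ and $(z-z^*)^T(r-r^*)\le0$. Hence $\lambda\|z-z^*\|^2\le(z-z^*)^TF$.

(ii) This is the classical estimate [2, 11, 14]. In Method 2.1 take $\Omega_1=P_k=I$, $M=A$ and $\Omega_2=\omega I$ with $\omega=\lambda\sqrt\kappa$. The iteration is a contraction with factor $\|(\omega I+A)^{-1}(\omega I-A)\|=\sigma$. By (2),

$$\|x^{(0)}-x^*\|\le\frac{\|x^{(1)}-x^{(0)}\|}{1-\sigma}\le\frac{\|F^{(0)}\|}{(1-\sigma)(\omega+\lambda)}=\frac{\|F^{(0)}\|}{2\lambda},$$

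where $x^*$ is the fixed point. Finally, $\|z^{(k)}-z^*\|\le2\|x^{(k)}-x^*\|$. □

By (i), the relative residual $\|F^{(k)}\|/\|F^{(0)}\|$ and the relative error $\|z^{(k)}-z^*\|/\|z^{(0)}-z^*\|$ are both at least the quotient in (4). Lower bounds for $E_k(A)$ therefore apply to both.

We now define the test problems. Let $d\in\{0,1\}^n$, $D=\operatorname{diag}(d)$ and $S=\{i:d_i=1\}$. Indices in $S$ are called *free*, and the others *active*. Given $b\in\mathbf R^n$, put $u=(AD+I-D)^{-1}b$. The inverse exists because $A_{SS}$ is nonsingular. For $\tau>\|u\|_\infty$, set

$$q=\tau(e-d)-\tau Ad,\qquad z^{(0)}=\tau d+Du,\qquad r^{(0)}=\tau(e-d)-(I-D)u.\tag{5}$$

Then $z^*=\tau d$, $r^*=\tau(e-d)$ and $F^{(0)}=b$. The initial error is $z^{(0)}-z^*=\zeta(d)$, where

$$\zeta(d)_S=A_{SS}^{-1}b_S,\qquad\zeta(d)_i=0\quad(i\notin S).$$

For a unit vector $b$, define

$$f(d)=\lambda\,b^T\zeta(d).\tag{6}$$

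**Lemma 3.9** *Suppose that, for some choice of matrices in Method 2.2, the supremum in (4) is at most $\varepsilon$. Then for every unit vector $b$ there is a function $\varphi$ of degree at most $k$ with $|f(d)-\varphi(d)|\le\varepsilon$ for all $d\in\{0,1\}^n$.*

*Proof* Define functions of $d$, independent of $\tau$, by $F_0=b$ and

$$s_j=\sum_{i<j}Q_{ji}F_i,\qquad F_j=F_{j-1}-2\big(A\Omega_1^{(j)}D+\Omega_2^{(j)}(I-D)\big)s_j .$$

By induction, $s_j$ has degree at most $j-1$ and $F_j$ has degree at most $j$.

Run the method on (5). We claim that for large $\tau$ and $1\le j\le k$,

$$z^{(j)}=z^{(j-1)}-2\Omega_1^{(j)}Ds_j,\qquad r^{(j)}=r^{(j-1)}+2\Omega_2^{(j)}(I-D)s_j,\qquad F^{(j)}=F_j .$$

Suppose this holds before step $j$. Then $z^{(j-1)}$ is supported on $S$, where it equals $\tau+O(1)$. Likewise $r^{(j-1)}$ is supported off $S$, where it equals $\tau+O(1)$. For large $\tau$, (3) therefore makes $x^{(j)}$ positive on $S$ and negative off $S$, and (1) gives the claim.

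Consequently

$$z^{(k)}-z^*=\zeta(d)-2\sum_{j=1}^k\Omega_1^{(j)}Ds_j .$$

Take $\varphi=2\lambda\,b^T\sum_{j\le k}\Omega_1^{(j)}Ds_j$. Then $|f(d)-\varphi(d)|\le\lambda\|z^{(k)}-z^*\|\le\varepsilon$. □

The next lemma shows that a sparse random active set already changes $f$ by a constant amount. Its proof uses Maurey's sampling argument [21].

**Lemma 3.10** *Let $A$ be symmetric, and let $b$ be a unit eigenvector for $\lambda$. Then $0\le f\le f(e)=1$, and $f$ is nondecreasing in each $d_i$. If the indices are active independently with probability $p\in(0,1]$, then $\mathbb Ef(d)\le\gamma(A)/p$.*

*Proof* The first assertions follow from

$$b^T\zeta(d)=\max\{2b^Tv-v^TAv:\ v=Dv\}.$$

Put $\mu_i=(1-d_i)b_i/p$. Since $\mu^Tv=0$ whenever $v=Dv$, we may replace $b$ by $b-\mu$ in the maximum. Dropping the constraint then gives

$$b^T\zeta(d)\le(b-\mu)^TA^{-1}(b-\mu).$$

The components of $b-\mu$ are independent, with mean zero and variances $b_i^2(1-p)/p$. So the right side has expectation at most $p^{-1}\sum_ib_i^2(A^{-1})_{ii}$. □

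We can now prove the two general lower bounds.

**Theorem 3.11** *Let $A$ be symmetric positive definite and $k\ge1$. If $24\,\gamma(A)k^2<1$, then $E_k(A)\ge1/4$.*

*Proof* Suppose $E_k(A)<1/4$, and write $\gamma=\gamma(A)$. Take $b$ as in Lemma 3.10 and $\varphi$ from Lemma 3.9 with $\varepsilon=1/4$. Let $\bar\varphi(p)$ be the expectation of $\varphi(d)$ when the indices are active independently with probability $p$. It is a polynomial in $p$ of degree at most $k$.

Since $4\gamma<1$, Lemma 3.10 gives

$$|\bar\varphi-\tfrac12|\le\tfrac34\ \text{ on }[0,1],\qquad\bar\varphi(0)\ge\tfrac34,\qquad\bar\varphi(4\gamma)\le\tfrac12 .$$

By Lemma 3.5, $\frac14\le4\gamma\cdot\frac32k^2$. This contradicts the hypothesis. □

For the second bound, let

$$A=I-B,\qquad B\ge0,\qquad Bb=B^Tb=\rho b,\qquad b>0,\quad\|b\|=1,\quad0<\rho<1.\tag{7}$$

Then $\lambda=1-\rho$, because $b$ is a Perron vector of $(B+B^T)/2$.

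Every irreducible nonsingular $M$-matrix of order $n\ge2$ takes this form after positive diagonal scalings. First scale its diagonal to $I$. Then apply the similarity $\operatorname{diag}(\sqrt{u_i/v_i})$, where $u,v$ are the left and right Perron vectors of the Jacobi matrix. Such scalings map the class of Method 2.2 onto itself and only change the weights in the norms.

Let $X_0,X_1,\dots$ be the Markov chain with initial distribution $(b_i^2)$ and transition probabilities $B_{ij}b_j/(\rho b_i)$. Let $T$ be independent of the chain, with $\Pr(T=t)=(1-\rho)\rho^t$ for $t\ge0$. Let $R$ be the number of distinct states among $X_0,\dots,X_T$. Given $R=m$, let $Z_R$ be distributed as $Z_m$.

**Theorem 3.12** *Let $A$ satisfy (7). For all integers $1\le k<k'$,*

$$E_k(A)\ge\frac{k'-k}{2k'}\,\Pr(|Z_R|\ge k').$$

*Proof* The Neumann series gives $\zeta(d)=\sum_{t\ge0}(DB)^tDb$. A path $i_0,\dots,i_t$ of the chain has probability $\rho^{-t}b_{i_0}B_{i_0i_1}\cdots B_{i_{t-1}i_t}b_{i_t}$. Hence

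$$f(d)=(1-\rho)\sum_{t\ge0}b^T(DB)^tDb=\mathbb E\big[d_{X_0}d_{X_1}\cdots d_{X_T}\big].$$

Let the indices be free independently with probability $\cos^2(\psi/2)$. Since $d_i^2=d_i$, the average of $f$ is

$$\mathbb E\cos^{2R}(\psi/2)=\mathbb E\,e^{\mathrm i\psi Z_R}.$$

The expression on the left is the usual survival probability of a walk among random traps [22].

For any $\varepsilon>E_k(A)$, take $\varphi$ from Lemma 3.9. Its average is a polynomial of degree at most $k$ in $\cos^2(\psi/2)=(1+\cos\psi)/2$, hence a trigonometric polynomial of degree at most $k$. It approximates $\mathbb E\,e^{\mathrm i\psi Z_R}$ within $\varepsilon$. Apply Lemma 3.6 and let $\varepsilon\downarrow E_k(A)$. □

**Corollary 3.13** *Let $A$ satisfy (7), let $t\ge1$ be an integer, and let $g\ge\max_i\sum_{j=0}^{t-1}\rho^{-j}(B^j)_{ii}$. For $0<\delta<1$ and $1\le k<k'$,*

$$E_k(A)\ge\frac{k'-k}{2k'}\cdot\frac{\delta\rho^t}{g}\cdot\inf_{m\ge(1-\delta)t/g}\Pr(|Z_m|\ge k').\tag{8}$$

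*In particular, if $t\ge16kg$, then*

$$E_k(A)\ge\frac{\rho^t}{48g}\,e^{-32k^2g/t}.\tag{9}$$

*Proof* Let $R_t$ count the distinct states among $X_0,\dots,X_{t-1}$. The $j$-step return probability at $i$ is $\rho^{-j}(B^j)_{ii}$. So, given that $i$ is visited before time $t$, the expected number of visits to $i$ before time $t$ is at most $g$. Summing over $i$ gives $t\le g\,\mathbb ER_t$.

Since $R_t\le t$, it follows that $\Pr(R_t\ge(1-\delta)t/g)\ge\delta/g$. The event $T\ge t-1$ is independent of the chain, has probability at least $\rho^t$, and implies $R\ge R_t$. Theorem 3.12 now gives (8). For (9), take $k'=2k$ and $\delta=1/2$, and use Lemma 3.7. □

**Remark 3.14** For symmetric $A$, Lemma 3.8 gives accuracy $1/4$ in $\lceil\sqrt\kappa\log2\rceil$ steps. The threshold in Theorem 3.11 equals $\sqrt\kappa\,(24\|A\|\max_i(A^{-1})_{ii})^{-1/2}$. At this accuracy, the classical algorithm is therefore optimal up to a constant on every family of matrices for which $\|A\|\max_i(A^{-1})_{ii}$ is bounded.

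## 4 The optimal relaxation parameters

Coefficients that depend on the solution also depend on $d$, so Lemma 3.9 does not apply to Method 2.3. We show instead that nearly optimal coefficients are rational functions of $d$ with one common denominator, and that one denominator cannot serve many separate parts of the problem.

The final step is the symmetrization argument of Minsky and Papert [17]. Rational functions are combined into a sign-representing polynomial as in [6].

**Lemma 4.15** *In the setting of Lemma 3.10, let $m\ge1$ be an integer with $16m\,\gamma(A)\le1$. Then there are $m$ disjoint index sets such that $f(d)\le1/4$ whenever all indices of at least one of them are active.*

*Proof* Assign each index independently and uniformly to one of $2m$ classes. If exactly one given class is made active, Lemma 3.10 gives $\mathbb Ef\le2m\gamma(A)\le1/8$. So $f\le1/4$ with probability at least $1/2$. Some assignment therefore has at least $m$ classes with this property. Monotonicity of $f$ completes the proof. □

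**Theorem 4.16** *Let $A$ be symmetric positive definite. Let $V_1,\dots,V_L$, $L\ge2$, be disjoint index sets such that $A$ has no nonzero entry joining two different sets and*

$$\gamma(A_{V_iV_i})\le\frac1{16L^2},\qquad i=1,\dots,L .$$

*Put $s=\lceil\log_2(16\sqrt L)\rceil$, and let $k\ge1$ satisfy*

$$2\lceil\log_2L\rceil\,sk(sk+1)<L-1.\tag{10}$$

*Then for any $\Omega_1,\Omega_2,Q$ there are $d$ and $b\neq0$ with the following property. For every $\Theta>0$ and all sufficiently large $\tau$, every run of Method 2.3 on (5) with coefficients bounded by $\Theta$ in absolute value satisfies*

$$\|F^{(j)}\|>\tfrac12\|F^{(0)}\|,\qquad j=0,\dots,k .$$

*Proof* The initial vector is $x^{(0)}=\frac12(\Omega_1^{-1}z^{(0)}-\Omega_2^{-1}r^{(0)})$. Put

$$K(d)=2\big(A\Omega_1D+\Omega_2(I-D)\big)Q,$$

which is affine in $d$. As in Lemma 3.9, the iterates keep the sign pattern of the solution for large $\tau$, uniformly over bounded coefficients. Hence

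$$F^{(j)}=b-\sum_{i<j}c_{ji}K(d)F^{(i)}.$$

So $F^{(j)}=p(K(d))b$ for a polynomial $p$ of degree at most $j$ with $p(0)=1$. It suffices to refute the following statement:

$(*)$ For every $d$ and $b$, some $p$ of degree at most $k$ with $p(0)=1$ satisfies $\|p(K(d))b\|\le\frac12\|b\|$.

Assume $(*)$. Let $\lambda_i$ be the smallest eigenvalue of $A_{V_iV_i}$, and let $b_i$ be a corresponding unit eigenvector, extended by zero. Fix $b=b_1+\dots+b_L$, so that $\|b\|=\sqrt L$, and put $\ell=sk$. Applying $(*)$ $s$ times shows that, for every $d$,

$$\min_c\|b-W(d)c\|\le2^{-s}\sqrt L\le\tfrac1{16},\qquad W=[Kb,K^2b,\dots,K^\ell b].$$

*Step 1: a common denominator.* For $\alpha>0$ put $c(d)=(W^TW+\alpha I)^{-1}W^Tb$. As $\alpha\to0$, its residual tends to the least squares residual. There are finitely many $d$, so we can fix $\alpha$ with $\|b-Wc(d)\|\le1/8$ for all $d$.

Let $U_0(d)=\det(W^TW+\alpha I)>0$. The $(i,j)$ entry of this matrix has degree at most $i+j$, and $(W^Tb)_i$ has degree at most $i$. By Cramer's rule, $U_0c_j$ has degree at most $\ell(\ell+1)-j$. Define

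$$v(d)=2\Omega_1DQ\sum_{j=1}^\ell c_j(d)K(d)^{j-1}b,\qquad U_i(d)=U_0(d)\,\lambda_i\,b_i^Tv(d)\quad(1\le i\le L).$$

Each $U_i$ has degree at most $\ell(\ell+1)$.

From now on, all indices outside $V_1\cup\dots\cup V_L$ are active. The vector $v$ is supported on the free set $S$, and

$$(b-Wc)_S=b_S-A_{SS}v_S=A_{SS}(\zeta-v)_S .$$

The matrix $A_{SS}$ is block diagonal, and its $i$th block has no eigenvalue below $\lambda_i$. Hence

$$\Big|\frac{U_i(d)}{U_0(d)}-f_i(d)\Big|\le\frac18,\qquad f_i(d)=\lambda_ib_i^T\zeta(d).\tag{11}$$

Here $f_i$ is the function (6) for the matrix $A_{V_iV_i}$ and the vector $b_i$.

*Step 2: a sign pattern.* Lemma 4.15 supplies $L^2$ disjoint subsets of each $V_i$. Introduce $y_i\in\{0,1\}^{L^2}$, and make the $a$th subset of $V_i$ active exactly when $y_{ia}=1$. All other indices of $V_i$ are free. Then $d$ is an affine function of $y=(y_1,\dots,y_L)$. By (11),

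$$U_i/U_0\ge\tfrac78\quad\text{if }y_i=0,\qquad|U_i/U_0|\le\tfrac38\quad\text{if }y_i\ne0 .$$

Let $\beta=\lceil\log_2L\rceil$ and $H(y)=\sum_{i=1}^L(-1)^iU_i^\beta$. Its degree is at most $\beta\ell(\ell+1)$. If $y_t=0$ and $y_i\ne0$ for all $i\ne t$, then

$$(-1)^tH(y)\ge U_0^\beta\Big[\big(\tfrac78\big)^\beta-(L-1)\big(\tfrac38\big)^\beta\Big]>0.\tag{12}$$

*Step 3: symmetrization.* For $t\in\{1,\dots,L\}$, choose the $y_i$ independently, with $y_i$ uniform among the vectors having exactly $m_i=(t-i)^2$ ones. A product of $a$ distinct components of $y_i$ has expectation

$$\frac{m_i(m_i-1)\cdots(m_i-a+1)}{L^2(L^2-1)\cdots(L^2-a+1)} .$$

Therefore $\mathbb EH$ is a polynomial in $t$ of degree at most $2\beta\ell(\ell+1)$. By (12), it alternates in sign at $t=1,\dots,L$, so it has at least $L-1$ zeros. This contradicts (10). □

**Remark 4.17** The bound $\Theta$ only serves to keep the iterates in one orthant. Suppose instead that a rule computes the coefficients from the errors $x^{(j)}-x^*$ and the residuals $F^{(j)}$ alone. By induction, these vectors and the coefficients are the same for all large $\tau$. The theorem then applies whenever the rule is defined, with no bound assumed in advance. This covers the optimal parameter of [27, Theorem 4.17] and all five strategies tested in [27].

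## 5 Examples

We now evaluate the bounds on the standard model problem.

**Example 5.18** Let $\nu\ge2$, and let $1/h\ge4$ be an integer. Let $B$ be $1/(2\nu)$ times the adjacency matrix of the grid $\{1,\dots,1/h-1\}^\nu$, and put $A_h=I-B$. Up to a scalar factor, $A_h$ is the finite difference Laplacian on the unit cube. After subtracting the obstacle from the unknown, the discrete obstacle problem is LCP$(q,A_h)$.

The matrix $A_h$ satisfies (7) with $\rho=\cos\pi h$, and $\kappa=\cot^2(\pi h/2)$. Put

$$w=w(h)=\begin{cases}\log(1/h),&\nu=2,\\1,&\nu\ge3.\end{cases}$$

Below, $c,C,h_0$ denote positive constants that depend only on $\nu$.

**Lemma 5.19** *We have $\gamma(A_h)\le Ch^2w$. For every $t\ge1$,*

$$\max_i\sum_{j=0}^{t-1}\rho^{-j}(B^j)_{ii}\le C(w+th^\nu).$$

*Proof* The eigenvalues of $B$ are $\beta_a=\nu^{-1}\sum_l\cos(\pi a_lh)\in[-\rho,\rho]$, where $a\in\{1,\dots,1/h-1\}^\nu$. The orthonormal sine eigenvectors have squared entries at most $(2h)^\nu$. From $\sin(\pi x/2)\ge x$ on $[0,1]$ we get

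$$1-\beta_a\ge\frac{2h^2}{\nu}\|a\|^2,\qquad\rho-\beta_a\ge\frac{2h^2}{\nu}(\|a\|^2-\nu).$$

Also $\sum_a\|a\|^{-2}\le Ch^{2-\nu}w$. Thus $(A_h^{-1})_{ii}\le Cw$, and $\lambda\le\pi^2h^2/2$ gives the first claim.

The sum $\sum_{j<t}(\beta_a/\rho)^j$ equals $t$ for $a=(1,\dots,1)$. For every other $a$ it lies between $0$ and $2/(\rho-\beta_a)\le Ch^{-2}\|a\|^{-2}$. Summing over $a$ gives the second claim. □

Let $k_h(\varepsilon)$ be the least $k\ge1$ with $E_k(A_h)\le\varepsilon$. For $\nu\ge3$, let $G_\nu=\sum_{j\ge0}p_j<\infty$, where $p_j$ is the probability that simple random walk on $\mathbf Z^\nu$ is at its starting point after $j$ steps.

**Theorem 5.20** *For $h\le h_0$ the following hold.*

*(i) $E_k(A_h)\le e^{-\pi hk}$ for all $k$.*

*(ii) $E_k(A_h)\ge1/4$ for $1\le k\le c/(h\sqrt w)$.*

*(iii) $E_k(A_h)\ge(c/w)\,e^{-Chk\sqrt w}$ for $1\le k\le\sqrt w\,h^{1-\nu}$.*

*Moreover, if $\nu\ge3$, then*

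$$\frac1{\pi\sqrt{2G_\nu}}\le\liminf_{\varepsilon\to0}\liminf_{h\to0}\frac{h\,k_h(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\limsup_{h\to0}\frac{h\,k_h(\varepsilon)}{\log(1/\varepsilon)}\le\frac1\pi.\tag{13}$$

*Proof* Lemma 3.8 gives (i), because

$$\sigma=\frac{1-\tan(\pi h/2)}{1+\tan(\pi h/2)}\le e^{-\pi h}.$$

This also proves the upper bound in (13). Part (ii) follows from Theorem 3.11 and Lemma 5.19.

For (iii), take $t=\lceil k\sqrt w/h\rceil$. Then $th^\nu\le2w$, so by Lemma 5.19 we may take $g=C_1w$ in Corollary 3.13, with $C_1$ depending only on $\nu$. For small $h$ we have $t\ge16kg$ and $\rho\ge e^{-6h^2}$. Substituting into (9) gives (iii).

It remains to prove the lower bound in (13). Fix $x,u>0$ and $0<\delta<1$, and put

$$k=\lfloor x/h\rfloor,\qquad k'=\lceil(x+1)/h\rceil,\qquad t=\lceil u/h^2\rceil,\qquad g=\sum_{j<t}\rho^{-j}p_j .$$

This $g$ is admissible in Corollary 3.13 because $(B^j)_{ii}\le p_j$. As $h\to0$, we have $\rho^t\to e^{-\pi^2u/2}$, and dominated convergence gives $g\to G_\nu$.

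The variance of $Z_m$ is $m/2$, and the convergence of distribution functions in the central limit theorem is uniform. Hence (8) yields

$$\liminf_{h\to0}E_{\lfloor x/h\rfloor}(A_h)\ge\frac{\delta\,e^{-\pi^2u/2}}{(x+1)G_\nu}\ \bar\Phi\left((x+1)\sqrt{\frac{2G_\nu}{(1-\delta)u}}\right),$$

where $\bar\Phi$ is the upper tail of the standard normal distribution.

Choose $u=x\sqrt{2G_\nu}/\pi$. Since $-\log\bar\Phi(y)\sim y^2/2$, the negative logarithm of the right side is asymptotic, as $x\to\infty$, to

$$\pi\sqrt{2G_\nu}\,\Big(\frac12+\frac1{2(1-\delta)}\Big)\,x .$$

Given $a>\pi\sqrt{2G_\nu}$, take $\delta$ small. For all large $x$, the lower limit above then exceeds $e^{-ax}$. With $\varepsilon=e^{-ax}$, monotonicity in $k$ gives

$$\liminf_{h\to0}h\,k_h(\varepsilon)\ge x=a^{-1}\log(1/\varepsilon).$$

Letting $a\downarrow\pi\sqrt{2G_\nu}$ proves (13). □

For $\nu=3$, parts (i) and (iii) show that $k_h(\varepsilon)$ is of exact order $h^{-1}\log(1/\varepsilon)$ for $e^{-1/h}\le\varepsilon\le c$. Watson's evaluation [25] gives $G_3=1.5163\ldots$, so the two ends of (13) differ by the factor $\sqrt{2G_3}<1.75$. The upper end is achieved by the classical algorithm with one scalar parameter.

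**Theorem 5.21** *Let $h\le h_0$ and*

$$1\le k\le c\,(h\sqrt w)^{-\nu/(2\nu+2)}\big(\log(1/h)\big)^{-3/2}.$$

*For any $\Omega_1,\Omega_2,Q$ and $\Theta>0$, there are $q$ and $x^{(0)}$ such that no run of Method 2.3 on* LCP$(q,A_h)$ *with coefficients bounded by $\Theta$ in absolute value halves the residual norm within $k$ steps.*

*Proof* Put $\Lambda=(h\sqrt w)^{-\nu/(\nu+1)}$ and $m=\lceil\Lambda\sqrt w\rceil$. Remove the grid hyperplanes on which a coordinate is a multiple of $m$. This leaves at least $\lfloor1/(hm)\rfloor^\nu$ subcubes of side $m-1$, with no entries of $A_h$ between them. Since $(h\Lambda\sqrt w)^{-\nu}=\Lambda$, their number is at least a constant times $\Lambda$ for small $h$.

The principal submatrix on each subcube is $A_{1/m}$. By Lemma 5.19,

$$\gamma(A_{1/m})\le Cw/m^2\le C/\Lambda^2 .$$

The hypotheses of Theorem 4.16 on the sets $V_i$ therefore hold with $L=\lfloor c_1\Lambda\rfloor$ for a small constant $c_1$. Condition (10) holds when $k$ is at most a small constant times $\sqrt L\,(\log L)^{-3/2}$, which includes the stated range. □

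The threshold in Theorem 5.21 is of order $h^{-1/3}(\log(1/h))^{-5/3}$ in two dimensions and $h^{-3/8}(\log(1/h))^{-3/2}$ in three.

**Remark 5.22** The hard problems (5) are strictly complementary, and their initial vectors already have the correct active set. The obstruction therefore persists after that set has been identified. These sets may be irregular, so the theorems make no prediction for a fixed smooth obstacle.

There is no conflict with the speed-ups reported in [27], which are constant factors. Methods that rebuild their matrices from the iterate are not subject to our bounds. For example, when $\nu=2$ the interior point method of [24] uses $O(h^{-2/3})$ linear solves, up to factors logarithmic in the data and the accuracy.

## 6 Conclusions

We have bounded the worst-case benefit of prescribed parameter matrices in relaxation modulus-based iteration methods, for each symmetric positive definite matrix and each suitably scaled irreducible nonsingular $M$-matrix. For the three-dimensional obstacle problem, this determines the optimal rate asked for in [27] asymptotically within a factor of $1.75$. With constant matrices, even the relaxation parameter computed from the exact solution leaves a polynomial dependence on the mesh size.

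Three gaps remain. In two dimensions, our upper and lower bounds at constant accuracy differ by $\sqrt{\log(1/h)}$. In three dimensions, the exact constant in (13) is unknown. Finally, we do not claim that the exponents in Theorem 5.21 are sharp, and that theorem does not cover solution-dependent scalars combined with matrices that change from step to step.

## References

1. Arjevani, Y., Shamir, O.: On the iteration complexity of oblivious first-order optimization algorithms. Proc. Mach. Learn. Res. **48**, 908–916 (2016)
2. Bai, Z.-Z.: Modulus-based matrix splitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. **17**, 917–933 (2010)
3. Bai, Z.-Z., Zhang, L.-L.: Modulus-based synchronous multisplitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. **20**, 425–439 (2013)
4. Bai, Z.-Z., Zhang, L.-L.: Modulus-based multigrid methods for linear complementarity problems. Numer. Linear Algebra Appl. **24**, e2105 (2017)
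5. Beals, R., Buhrman, H., Cleve, R., Mosca, M., de Wolf, R.: Quantum lower bounds by polynomials. J. ACM **48**, 778–797 (2001)
6. Beigel, R., Reingold, N., Spielman, D.: PP is closed under intersection. J. Comput. Syst. Sci. **50**, 191–202 (1995)
7. Bogdanov, A., Mande, N.S., Thaler, J., Williamson, C.: Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326 (2019)
8. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, San Diego (1992)
9. Cvetković, L., Hadjidimos, A., Kostić, V.: On the choice of parameters in MAOR type splitting methods for the linear complementarity problem. Numer. Algorithms **67**, 793–806 (2014)
10. DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer, Berlin (1993)
11. Dong, J.-L., Jiang, M.-Q.: A modified modulus method for symmetric positive-definite linear complementarity problems. Numer. Linear Algebra Appl. **16**, 129–143 (2009)
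12. Gander, M.J., Liao, S.-W., Lu, L.-D.: Schwarz modulus based matrix splittings with minimal polynomial extrapolation acceleration for linear complementarity problems arising from American option pricing. arXiv:2605.22315 (2026)
13. Giselsson, P.: Tight global linear convergence rate bounds for Douglas–Rachford splitting. J. Fixed Point Theory Appl. **19**, 2241–2270 (2017)
14. Hadjidimos, A., Tzoumas, M.: Nonstationary extrapolated modulus algorithms for the solution of the linear complementarity problem. Linear Algebra Appl. **431**, 197–210 (2009)
15. Kumar, B., Sengar, A.K.S., Deepmala: Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review. arXiv:2611.23948 (2026)
16. Li, W.: A general modulus-based matrix splitting method for linear complementarity problems of H-matrices. Appl. Math. Lett. **26**, 1159–1164 (2013)
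17. Minsky, M., Papert, S.: Perceptrons. MIT Press, Cambridge (1969)
18. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
19. Newman, D.J., Rivlin, T.J.: Approximation of monomials by lower degree polynomials. Aequationes Math. **14**, 451–455 (1976)
20. Nisan, N., Szegedy, M.: On the degree of Boolean functions as real polynomials. Comput. Complexity **4**, 301–313 (1994)
21. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. 5. École Polytechnique, Palaiseau (1981)
22. Rosenstock, H.B.: Random walks on lattices with traps. J. Math. Phys. **11**, 487–490 (1970)
23. van Bokhoven, W.M.G.: Piecewise-Linear Modelling and Analysis. Proefschrift, Eindhoven (1981)
24. Vladu, A.: Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619 (2025)
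25. Watson, G.N.: Three triple integrals. Q. J. Math. **10**, 266–276 (1939)
26. Zhang, L.-L.: Two-step modulus based matrix splitting iteration for linear complementarity problems. Numer. Algorithms **57**, 83–99 (2011)
27. Zheng, H., Li, W., Vong, S.: A relaxation modulus-based matrix splitting iteration method for solving linear complementarity problems. Numer. Algorithms **74**, 137–152 (2017)
28. Zheng, N., Yin, J.-F.: Accelerated modulus-based matrix splitting iteration methods for linear complementarity problems. Numer. Algorithms **64**, 245–262 (2013)
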